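\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newenvironment{Proof}{\noindent{\sc Proof.}\ }{\qed\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{uda}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\XX{{\mathbb X}}
\def\BB{{\mathbb B}}
\def\EE{{\mathbb E}}
\def\Prob{\mathsf{Prob}}

\title{An elementary proof of the local approximation theorem for eignets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mhaskar has shown that a function on a data space can be recovered on a ball from noisy samples taken near that ball, by using the samples as the coefficients of pre-fabricated kernel networks called eignets.
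We give a short, self-contained proof of this theorem.
Localization of the underlying kernel is obtained from a Chebyshev series in a single heat operator.
The uniform probabilistic estimate is obtained from Jensen's inequality, with no discretization of the space.
The Bernstein--Lipschitz condition, essential compactness, and the product assumptions are not needed for the theorem, and the Bernstein--Lipschitz constant drops out of the sample size.
The same estimates yield the companion theorems on density estimation and on the detection of local smoothness.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a data set is very large, one would like to approximate the target function without solving an optimization problem, and to use only the samples near the place where the approximation is wanted.
A scheme with both features is given by Mhaskar in \cite{massive}, on a class of metric measure spaces called data spaces.
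The main theorem \cite[Theorem~4.1]{massive} says that, in dimension $q$, about $r^qn^{q+2\gamma}$ samples (up to a logarithm) determine a function of smoothness $\gamma$ on a ball of radius $r$ with uniform error $O(n^{-\gamma})$.
It is accompanied by theorems on density estimation and on local smoothness.

The proof in \cite{massive} has three parts.
The first is the localization of a spectral kernel $\Phi_n$.
This is quoted from \cite{mauropap, tauberian}; the Tauberian theorem in \cite{tauberian} uses complex analysis and distribution theory.
Related results are proved in \cite{ckp} through heat kernels at complex times, and in \cite{kp} through finite speed of wave propagation.
The second part is a uniform deviation estimate, obtained by a union bound over a finite norming set.
Producing this set requires a Lipschitz estimate for diffusion polynomials, and an inequality showing that they are negligible outside a compact set.
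A reduction to a finite set also underlies the estimate in \cite{knp} for compact homogeneous manifolds.
The third part compares $\Phi_n$ with an eignet in every $L^p$ norm, using Nikolskii inequalities and essential compactness.
Among related works, \cite{cgkpp} treats density estimation with spectral kernels and \cite{odowd} treats unknown submanifolds of a sphere. Both quote the localization estimates that they use.

We prove all three parts directly from the definitions. The argument has the following features.
\begin{itemize}
\item Localization uses the Gaussian upper bound only at the single real time $n^{-2}$, together with the decay of the Fourier coefficients of a smooth periodic function.
\item No norming set, covering argument, or quoted concentration inequality is used. The exponential moment of the uniform norm is bounded by an integral of pointwise exponential moments.
\item The eignet is compared with $\Phi_n$ in the uniform norm only, which takes one geometric series.
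\item Of the conditions defining a data space, the main theorem uses just two: the upper bound on the measure of balls, and the Gaussian upper bound.
\end{itemize}

These devices have classical sources.
Writing a multiplier as a function of the heat operator, and playing exponentially weighted bounds against $L^2$ bounds, belongs to the functional calculus of Dixmier, Hulanicki, and Hebisch \cite{dixmier, hulanicki, hebisch}.
Deducing off-diagonal decay from polynomial approximation is the method of Demko, Moss, and Smith \cite{dms} and of Benzi and Golub \cite{benzi} for band matrices.
Integrating an exponential moment to bound the maximum of a random polynomial goes back to Salem and Zygmund \cite{salem}; where they use a bound on the derivative, we use a reproducing kernel.
The eignets, their comparison with $\Phi_n$ through a quadrature formula, and the cut-off arguments in Section~\ref{sec:local} are due to Mhaskar \cite{eignet, massive}.
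Our contribution is to combine these ideas into a short proof under fewer hypotheses.

Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:setup} the definitions.
The theorems are stated in Section~\ref{sec:main}, numbered as in \cite{massive}, and proved in Section~\ref{sec:proofs}.
The three estimates described above occupy Section~\ref{sec:prep}.
Section~\ref{sec:local} is needed only for the theorem on local smoothness.

\section{Motivating examples}\label{sec:examples}

The following two examples from \cite{massive} explain the shape of our estimates. The notation is defined in Section~\ref{sec:setup}.

\begin{uda}\label{ex:circle}
Take the circle $\RR/(2\pi\ZZ)$ with normalized Lebesgue measure $\mu^*$ and the trigonometric system.
Let $G(x,y)=\sum_{k\in\ZZ}e^{-k^2/2}e^{ik(x-y)}$, and let $\nu$ give mass $1/N$ to each point $2\pi\ell/N$, where $N\ge 4n$.
The eignet $\mathbb{G}_n$ built from $\nu$ differs from $\Phi_n$ only by aliasing.
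The difference is very small, but it is not zero:
\begin{equation}\label{aliasing}
\int \mathbb{G}_n(x,y)d\mu^*(y)=\int G(x,z)d\nu(z)=1+2\sum_{\ell\ge1}e^{-\ell^2N^2/2}\cos(\ell Nx),
\qquad \int\Phi_n(x,y)d\mu^*(y)=1.
\end{equation}
\end{uda}

\begin{uda}\label{ex:hermite}
Take $\RR^q$ with Lebesgue measure and the Hermite functions; here Gaussian networks are eignets.
The measure is infinite, so $\exp(|P|)$ is never integrable.
However, $\cosh(P)-1$ is integrable for every finite Hermite expansion $P$.
This is why the function $\cosh u-1$ appears in the proof of Proposition~\ref{prop:deviation}.
\end{uda}

\section{The set-up and definitions}\label{sec:setup}

\subsection{Data spaces}

Let $(\XX,\rho)$ be a connected metric space whose closed balls $\BB(x,r)$ are compact, and let $\mu^*$ be a positive, sigma-finite Borel measure on $\XX$.
We write $\|\cdot\|_p$ for the norm of $L^p(\mu^*)$, and $\|\cdot\|_{\infty,K}$ for the essential supremum norm on a set $K$.
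Let $0=\lambda_0\le\lambda_1\le\cdots$ tend to infinity.
Let $\{\phi_k\}\subset L^1(\mu^*)\cap C_0(\XX)$ be a real orthonormal system, with $\phi_0>0$, whose span is dense in $C_0(\XX)$ and in $L^2(\mu^*)$.
The members of $\Pi_n=\mathsf{span}\{\phi_k:\lambda_k<n\}$ are called diffusion polynomials.
A function of $n$ is \textbf{fast decreasing} if it is $O(n^{-S})$ as $n\to\infty$ for every $S>0$, and has \textbf{polynomial growth} if it is $O(n^S)$ on $[1,\infty)$ for some $S$.

\begin{definition}\label{def:dataspace}
We call $\XX$ a \textbf{data space} if the following hold for some $q\ge1$ and $\kappa,\kappa_1,\kappa_2>0$.
\begin{enumerate}
\item (\textbf{Ball measure condition}) $\mu^*(\BB(x,r))\le\kappa r^q$ for $x\in\XX$, $r>0$.
\item (\textbf{Gaussian upper bound}) For $x,y\in\XX$ and $0<t\le1$,
\begin{equation}\label{gaussian}
\Big|\sum_{k}e^{-\lambda_k^2t}\phi_k(x)\phi_k(y)\Big|\le\kappa_1t^{-q/2}\exp\left(-\kappa_2\rho(x,y)^2/t\right).
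\end{equation}
\item (\textbf{Essential compactness}) Put $s_n=(\sum_{\lambda_k<n}\phi_k^2)^{1/2}$. There are compact sets $\mathbb{K}_n$, whose diameters have polynomial growth, such that the supremum and the integral of $s_n$ over $\XX\setminus\mathbb{K}_n$ are fast decreasing.
\end{enumerate}
\end{definition}

Spheres are also required in \cite{massive} to have measure zero, which we do not need.
The third condition will be used only for Theorem~\ref{theo:smoothness}(b).

\subsection{Smoothness classes}

For $w\equiv1$ or $w=\phi_0$, and $\gamma>0$, let
$$
E_n(w;g)=\min_{P\in\Pi_n}\|g-wP\|_\infty,\qquad \|g\|_{W_{\gamma,\infty,w}}=\|g\|_\infty+\sup_{n>0}n^\gamma E_n(w;g).
$$
The class $W_{\gamma,\infty,w}$ consists of the functions for which this norm is finite.
We drop $w$ from the notation when $w\equiv1$, and put $C^\infty=\bigcap_{\gamma>0}W_{\gamma,\infty}$.
We write $g\in W_{\gamma,\infty,w}(x_0)$ if there is a ball centered at $x_0$ such that $\phi g\in W_{\gamma,\infty,w}$ for every $\phi\in C^\infty$ supported on that ball.

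Theorem~\ref{theo:smoothness} involves two more assumptions from \cite{massive}. We state the parts of them that we use.

\begin{definition}\label{def:product}
(\textbf{Product assumption}) For some $A^*\ge1$, the quantity $\max_{\lambda_k,\lambda_\ell<n}E_{A^*n}(\phi_0;\phi_k\phi_\ell)$ is fast decreasing.
\end{definition}

\begin{definition}\label{def:partition}
(\textbf{Partition of unity}) For $x\in\XX$ and $r>0$, there are finitely many non-negative functions in $C^\infty$, each supported on a ball of radius $r$, whose sum is $1$ on $\BB(x,r)$.
\end{definition}

Discarding the functions that vanish identically on $\BB(x,r)$ and adding the others gives a non-negative $\psi\in C^\infty$ that equals $1$ on $\BB(x,r)$ and is supported on $\BB(x,3r)$.

Fix an infinitely differentiable even function $h:\RR\to[0,1]$ with $h(t)=1$ for $|t|\le1/2$ and $h(t)=0$ for $|t|\ge1$. Define
$$
\Phi_n(x,y)=\sum_kh(\lambda_k/n)\phi_k(x)\phi_k(y),\qquad \sigma_n(g)(x)=\int_\XX\Phi_n(x,y)g(y)d\mu^*(y).
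$$
Then $\Phi_n$ is symmetric, $\Phi_n(\circ,y)\in\Pi_n$, and $\sigma_n(P)=P$ for $P\in\Pi_{n/2}$.

\subsection{Measures}

A number $R>0$ is a \textbf{regularity bound} for a positive measure $\nu$ if $\nu(\BB(x,r))\le Rr^q$ for all $x\in\XX$, $r>0$.
The least such number is denoted by $|\!|\!|\nu|\!|\!|_{R,0}$ in \cite{massive}.
For instance, $\kappa\|f_0\|_\infty$ is a regularity bound for $f_0d\mu^*$.

\begin{definition}\label{def:quadrature}
Signed measures $\{\nu_n\}_{n\ge1}$ form an \textbf{admissible product quadrature measure sequence} if their total variations $|\nu_n|(\XX)$ have polynomial growth, and $\int PQ\,d\nu_n=\int PQ\,d\mu^*$ for all $P,Q\in\Pi_n$.
\end{definition}

\subsection{Eignets}

\begin{definition}\label{def:kernel}
Let $b:[0,\infty)\to(0,\infty)$ be non-increasing, with $b(B^*t)/b(t)$ fast decreasing for some $B^*\ge1$.
We call $G:\XX\times\XX\to\RR$ a \textbf{smooth kernel} if, for such a $b$ and some measurable $W:\XX\to\RR$,
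\begin{equation}\label{mercer}
W(z)G(x,z)=\sum_kb(\lambda_k)\phi_k(x)\phi_k(z),\qquad x,z\in\XX.
\end{equation}
An \textbf{eignet} is a finite linear combination of the functions $G(\circ,z)$.
\end{definition}

The series in \eqref{mercer} converges absolutely and uniformly; see \eqref{tail}.
As in the theorems of \cite{massive}, a smooth kernel and an admissible product quadrature measure sequence are given. We put
$$
\mathcal{D}_n(z,y)=\sum_k\frac{h(\lambda_k/n)}{b(\lambda_k)}\phi_k(z)\phi_k(y),\qquad
\mathbb{G}_n(x,y)=\int_\XX G(x,z)W(z)\mathcal{D}_n(z,y)d\nu_{B^*n}(z).
$$
When $\nu_{B^*n}$ is finitely supported, $\mathbb{G}_n(\circ,y)$ is an eignet.

\medskip
\noindent\textbf{The constant convention.}
\emph{The letter $c$ stands for a positive constant that may change from one occurrence to the next.
It may depend on the data space, $h$, $b$, the sequence $\{\nu_n\}$, and the exponents $\gamma,\beta,S,N$.
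Any further dependence is indicated.}

\section{Main results}\label{sec:main}

Let $\tau$ be a probability distribution of pairs $(y,\epsilon)\in\XX\times\Omega$, where $\Omega$ is a measurable space.
Its marginal on $\XX$ is $d\nu^*=f_0d\mu^*$, with $0\le f_0\in C_0(\XX)$.
We observe the values of a measurable function $\mathcal{F}(y,\epsilon)$, and the target is $f(y)=\EE_\tau(\mathcal{F}(y,\epsilon)|y)$.
We assume $|\mathcal{F}|\le1$; in \cite{massive} this hypothesis appears in Theorem~8.1, from which the main results are derived.
For a non-empty independent sample $Y$ from $\tau$, set
$$
\mathcal{G}_n(Y;\mathcal{F})(x)=\frac1{|Y|}\sum_{(y,\epsilon)\in Y}\mathcal{F}(y,\epsilon)\mathbb{G}_n(x,y).
$$
Throughout, $n\ge1$, $0<\delta<1$, and $a$ is an arbitrary positive number.
We begin with the main theorem.

\begin{theorem}\label{theo:main}
Let $x_0\in\XX$ and $r,\gamma>0$.
Let $\psi\ge0$ be continuous, supported on $\BB(x_0,3r)$, and equal to $1$ on $\BB(x_0,r)$.
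Suppose that $f_0=\psi/\mathfrak{m}$, where $\mathfrak{m}=\int_\XX\psi d\mu^*$, and that $f_0f\in W_{\gamma,\infty}$.
If $|Y|\ge ar^qn^{q+2\gamma}\log(n/\delta)$, then
$$
\Prob_\tau\Big(\big\|\mathfrak{m}\,\mathcal{G}_n(Y;\mathcal{F})-f\big\|_{\infty,\BB(x_0,r)}\ge C\big(\|\psi\|_\infty+\|\psi f\|_{W_{\gamma,\infty}}\big)n^{-\gamma}\Big)\le\delta.
$$
Apart from the quantities in the constant convention, $C$ depends only on $a$ and an upper bound for $r$.
\end{theorem}

In particular, $\psi$ may be the function supplied by the partition of unity, as it is in \cite{massive}.
The two companion theorems concern inverse problems. The first recovers the density.

\begin{theorem}\label{theo:density}
Let $\gamma>0$ and $f_0\in W_{\gamma,\infty}$. If $|Y|\ge a\|f_0\|_\infty n^{q+2\gamma}\log(n/\delta)$, then
$$
\Prob_\tau\big(\|\mathcal{G}_n(Y;1)-f_0\|_\infty\ge c(a,f_0)n^{-\gamma}\big)\le\delta.
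$$
\end{theorem}

The second reads the local smoothness of $f_0f$ from the data.

\begin{theorem}\label{theo:smoothness}
Assume the partition of unity and the product assumption.
Let $S>0$, and let $Y_j$ be samples from $\tau$ with $|Y_j|\ge aj2^{j(q+2S)}$ for all large $j$.
With probability $1$, the following hold for all $x_0\in\XX$ and $0<\gamma\le S$.\\
{\rm (a)} If $f_0f\in W_{\gamma,\infty}(x_0)$, then for some ball $\BB$ centered at $x_0$,
\begin{equation}\label{criterion}
\sup_{j\ge1}2^{j\gamma}\|\mathcal{G}_{2^j}(Y_j;\mathcal{F})-\mathcal{G}_{2^{j-1}}(Y_j;\mathcal{F})\|_{\infty,\BB}<\infty.
\end{equation}
{\rm (b)} If \eqref{criterion} holds for some ball $\BB$ centered at $x_0$, then $f_0f\in W_{\gamma,\infty,\phi_0}(x_0)$.
\end{theorem}

\begin{rem}\label{rem:compare}
The theorems in \cite{massive} also assume the Bernstein--Lipschitz condition, $|P(x)-P(y)|\le B_n\rho(x,y)\|P\|_\infty$ for $P\in\Pi_n$, and have $\log(nB_n/\delta)$ where we have $\log(n/\delta)$.
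These sample sizes are covered by our results.
Indeed, one of $\phi_0,\phi_1$ is non-constant, so $B_n\ge c$ for $n>\lambda_1$.
Hence $\log(nB_n/\delta)\ge\frac12\log(n/\delta)$ for $n$ beyond a bound that depends only on the data space.
Below that bound, the conclusions of Theorems~\ref{theo:main} and \ref{theo:density} hold for every sample, by \eqref{trivial}.
Similarly, the sample sizes in \cite[Theorem~4.3]{massive} are at least a fixed multiple of $2^{j(q+2S)}\log(c4^jB_{2^j}/\delta)$, and so satisfy our hypothesis.
\end{rem}

\begin{rem}\label{rem:cutoff}
In defining $W_{\gamma,\infty,\phi_0}(x_0)$, we take the cut-off functions from $C^\infty$.
This is the class used in the proof of \cite[Theorem~6.1(b)]{massive}, and hence of \cite[Theorem~4.3(b)]{massive}.
Definition~3.6(c) there takes them instead from $\bigcap_\gamma W_{\gamma,\infty,\phi_0}$.
The two readings agree for compact $\XX$, where $\phi_0\equiv1$ is assumed in \cite{massive}, and in the Hermite case \cite[Remark~6.1]{massive}.
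We make no claim about the second reading in other cases.
Only Theorem~\ref{theo:smoothness}(b) involves this class.
\end{rem}

\section{Preparatory results}\label{sec:prep}

We first note two simple estimates.
The Schwarz inequality and the diagonal case of \eqref{gaussian}, with $t=n^{-2}$, give
\begin{equation}\label{christoffel}
e^{-1}\sum_{\lambda_k<n}|\phi_k(x)\phi_k(y)|\le\sum_ke^{-\lambda_k^2/n^2}|\phi_k(x)\phi_k(y)|\le\kappa_1n^q,\qquad x,y\in\XX.
\end{equation}
If $R$ is a regularity bound for $\nu$, then integration over level sets gives
\begin{equation}\label{layer}
n^q\int_\XX\frac{d\nu(y)}{(1+n\rho(x,y))^{q+1}}\le n^q\int_0^1\nu\big(\BB(x,s^{-1/(q+1)}/n)\big)ds\le(q+1)R,\qquad x\in\XX.
\end{equation}

Our first proposition is the localization estimate.

\begin{prop}\label{prop:localization}
For every $S>0$,
\begin{equation}\label{localization}
|\Phi_n(x,y)|\le cn^q(1+n\rho(x,y))^{-S},\qquad x,y\in\XX,\ n\ge1.
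\end{equation}
\end{prop}

\begin{Proof}
Put $u_k=e^{-\lambda_k^2/n^2}$ and $K_j(x,y)=\sum_ku_k^j\phi_k(x)\phi_k(y)$ for $j\ge1$.
Since $e^{s-\kappa_2s^2}\le c(1+s)^{-q-1}$ for $s\ge0$, \eqref{gaussian} and \eqref{layer} provide a constant $D\ge1$, independent of $n$, such that
$$
|K_1(x,y)|\le Dn^qe^{-n\rho(x,y)},\qquad \int_\XX|K_1(x,z)|e^{n\rho(x,z)}d\mu^*(z)\le D.
$$
By the Parseval identity, $K_{j+1}(x,y)=\int K_1(x,z)K_j(z,y)d\mu^*(z)$.
As $e^{-n\rho(z,y)}\le e^{n\rho(x,z)}e^{-n\rho(x,y)}$, induction gives
\begin{equation}\label{powers}
|K_j(x,y)|\le D^jn^qe^{-n\rho(x,y)},\qquad j\ge1.
\end{equation}

Let $F(u)=u^{-1}h(\sqrt{-\log u})$ on $(0,1]$, and $F(u)=0$ on $[-1,0]$.
This function vanishes for $u\le1/e$ and equals $1/u$ near $1$, so it is infinitely differentiable on $[-1,1]$.
Expand it in the Chebyshev polynomials $T_m(\cos\theta)=\cos m\theta$, say $F=\sum_{m\ge0}\alpha_mT_m$.
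The $\alpha_m$ are the cosine coefficients of the smooth periodic function $F(\cos\theta)$, and are therefore fast decreasing.
Since $h(\lambda_k/n)=u_kF(u_k)$, we have, with absolute convergence by \eqref{christoffel},
$$
\Phi_n(x,y)=\sum_{m\ge0}\alpha_mQ_m,\qquad Q_m=\sum_ku_kT_m(u_k)\phi_k(x)\phi_k(y).
$$
Write $s=n\rho(x,y)$. There are two bounds for $Q_m$:
$$
|Q_m|\le\kappa_1n^q,\qquad |Q_m|\le3^mD^{m+1}n^qe^{-s}.
$$
The first follows from \eqref{christoffel} and $|T_m(u_k)|\le1$.
The second follows from \eqref{powers}, because the recurrence $T_{m+1}(u)=2uT_m(u)-T_{m-1}(u)$ shows that the absolute values of the coefficients of $T_m$ add up to at most $3^m$.
Let $\eta=1/(2\log(3D))$. Using the second bound for $m\le\eta s$ and the first for $m>\eta s$, we get
$$
|\Phi_n(x,y)|\le cn^q\Big(e^{-s/2}+\sum_{m>\eta s}|\alpha_m|\Big)\le cn^q(1+s)^{-S}.
$$
\end{Proof}

By \eqref{localization} and \eqref{layer}, we can fix a constant $A$ such that, for all $n\ge1$, $x,y\in\XX$, and every $\nu$ with regularity bound $R$,
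\begin{equation}\label{Abounds}
|\Phi_n(x,y)|\le An^q,\qquad \int_\XX|\Phi_n(x,z)|d\mu^*(z)\le A,\qquad \int_\XX|\Phi_n(x,z)|d\nu(z)\le AR.
\end{equation}
For $P\in\Pi_{n/2}$ we have $g-\sigma_n(g)=(g-P)-\sigma_n(g-P)$. Hence
\begin{equation}\label{bias}
\|g-\sigma_n(g)\|_\infty\le(1+A)E_{n/2}(g)\le cn^{-\gamma}\|g\|_{W_{\gamma,\infty}}.
\end{equation}

Next, we compare the eignet with $\Phi_n$.

\begin{prop}\label{prop:eignet}
For every $S>0$, we have $|\mathbb{G}_n(x,y)-\Phi_n(x,y)|\le cn^{-S}$ for $x,y\in\XX$, $n\ge1$.
\end{prop}

\begin{Proof}
Let $U(x,z)$ be the part of the series \eqref{mercer} with $\lambda_k\ge B^*n$.
The $\phi_k$ with $\lambda_k<B^*n$ are orthonormal with respect to $\nu_{B^*n}$, so the other part contributes exactly $\Phi_n(x,y)$ to $\mathbb{G}_n(x,y)$. Thus
\begin{equation}\label{difference}
\mathbb{G}_n(x,y)-\Phi_n(x,y)=\int_\XX U(x,z)\mathcal{D}_n(z,y)d\nu_{B^*n}(z).
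\end{equation}
For any $N>0$ and $t\ge n$, we have $b(B^*t)\le ct^{-q-N}b(t)\le ct^{-q-N}b(n)$.
Applying \eqref{christoffel} to the blocks $2^jB^*n\le\lambda_k<2^{j+1}B^*n$, we obtain
\begin{equation}\label{tail}
|U(x,z)|\le\sum_{\lambda_k\ge B^*n}b(\lambda_k)|\phi_k(x)\phi_k(z)|\le c\sum_{j\ge0}(2^jn)^qb(2^jB^*n)\le cn^{-N}b(n).
\end{equation}
Also, $|\mathcal{D}_n(z,y)|\le cn^q/b(n)$ by \eqref{christoffel}.
So \eqref{difference} is at most $cn^{q-N}|\nu_{B^*n}|(\XX)$ in absolute value, and it remains to take $N$ large.
\end{Proof}

The last proposition of this section contains the probabilistic part of the proof.

\begin{prop}\label{prop:deviation}
Let $R$ be a regularity bound for $\nu^*$, and let $(y_j,\epsilon_j)$, $j=1,\cdots,M$, be independent with law $\tau$. For $0<t\le1$,
$$
\Prob_\tau\Big(\Big\|\frac1M\sum_{j=1}^M\mathcal{F}(y_j,\epsilon_j)\Phi_n(\circ,y_j)-\sigma_n(f_0f)\Big\|_\infty\ge2A^2Rt\Big)
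\le2\Big(1+\frac{(2n)^q}{R}\Big)\exp\Big(-\frac{MRt^2}{n^q}\Big).
$$
\end{prop}

\begin{Proof}
Put
$$
Z_j(z)=\frac{\mathcal{F}(y_j,\epsilon_j)\Phi_n(z,y_j)}{An^q},\qquad P=\sum_{j=1}^M(Z_j-\EE Z_j)\in\Pi_n,\qquad v(z)=\EE|Z_1(z)|,\qquad V=\frac{R}{n^q}.
$$
Conditioning on $y_j$ shows that $An^q\EE Z_j=\sigma_n(f_0f)$, so the event in question is $\{\|P\|_\infty\ge2AMVt\}$.
By \eqref{Abounds} and Fubini's theorem,
$$
|Z_j|\le1,\qquad \EE Z_j^2\le v\le V,\qquad \int_\XX v\,d\mu^*\le n^{-q}=V/R.
$$

Let $\Psi(u)=\cosh u-1$, and fix $z\in\XX$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$
\EE e^{\pm tZ_j(z)}\le1\pm t\,\EE Z_j(z)+t^2v(z)\le\exp\big(\pm t\,\EE Z_j(z)+t^2v(z)\big).
$$
Independence, and then convexity of the exponential function, give
\begin{equation}\label{pointwise}
\EE\Psi(tP(z))\le e^{Mt^2v(z)}-1\le\frac{v(z)}{V}\big(e^{Mt^2V}-1\big).
\end{equation}

To pass to the uniform norm, we use the identity $P(x)=\int P(z)\Phi_{2n}(x,z)d\mu^*(z)$.
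For every $x$, the measure $A^{-1}|\Phi_{2n}(x,z)|d\mu^*(z)$ has mass at most $1$ and density at most $(2n)^q$.
The function $\Psi$ is even and convex, and $\Psi(0)=0$.
So Jensen's inequality, with any missing mass assigned the value $0$, yields
\begin{equation}\label{jensen}
\Psi(t\|P\|_\infty/A)\le(2n)^q\int_\XX\Psi(tP(z))d\mu^*(z).
\end{equation}
We take expectations in \eqref{jensen}, insert \eqref{pointwise}, and use $e^u\le2+2\Psi(u)$. This gives
$$
\EE\exp(t\|P\|_\infty/A)\le2\big(1+(2n)^q/R\big)e^{Mt^2V}.
$$
On the event in question, $\exp(t\|P\|_\infty/A)\ge e^{2Mt^2V}$. Markov's inequality completes the proof.
\end{Proof}

\section{Local approximation by diffusion polynomials}\label{sec:local}

This section supplies the deterministic part of Theorem~\ref{theo:smoothness}. The argument follows \cite[Section~6]{massive}.

\begin{theorem}\label{theo:local}
Assume the partition of unity and the product assumption. Let $g\in L^1(\mu^*)\cap L^\infty(\mu^*)$, $\gamma>0$, and $x_0\in\XX$.\\
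{\rm (a)} If $g\in W_{\gamma,\infty}(x_0)$, then for some ball $\BB$ centered at $x_0$,
\begin{equation}\label{detcriterion}
\sup_{j\ge1}2^{j\gamma}\|\sigma_{2^j}(g)-\sigma_{2^{j-1}}(g)\|_{\infty,\BB}<\infty.
\end{equation}
{\rm (b)} If \eqref{detcriterion} holds for some ball $\BB$ centered at $x_0$, then $g\in W_{\gamma,\infty,\phi_0}(x_0)$.
\end{theorem}

\begin{Proof}
(a) Take $\psi\in C^\infty$ equal to $1$ on $\BB(x_0,2r)$ and supported on $\BB(x_0,6r)$, with $r$ so small that $\psi g\in W_{\gamma,\infty}$.
On $\BB=\BB(x_0,r)$,
$$
g-\sigma_n(g)=\big(\psi g-\sigma_n(\psi g)\big)-\sigma_n((1-\psi)g).
$$
The first term is $O(n^{-\gamma})$ by \eqref{bias}.
The bounded function $(1-\psi)g$ vanishes within distance $r$ of $\BB$.
So the second term is $O((nr)^{-\gamma})$ on $\BB$, by \eqref{localization} with $S=q+1+\gamma$ and \eqref{layer}.
This implies \eqref{detcriterion}.

(b) Let $n$ run through the powers of $2$.
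Since $g\in L^2(\mu^*)$, the Parseval identity shows that $\sigma_n(g)\to g$ in $L^2(\mu^*)$.
Summing the differences in \eqref{detcriterion} therefore gives $\|g-\sigma_n(g)\|_{\infty,\BB}=O(n^{-\gamma})$.
If $\phi\in C^\infty$ is supported on $\BB$, then by \eqref{Abounds} and \eqref{bias},
\begin{equation}\label{productapprox}
\|\phi g-\sigma_n(\phi)\sigma_n(g)\|_\infty\le\|\phi\|_\infty\|g-\sigma_n(g)\|_{\infty,\BB}+A\|g\|_\infty\|\phi-\sigma_n(\phi)\|_\infty=O(n^{-\gamma}).
\end{equation}
The function $\sigma_n(\phi)\sigma_n(g)$ is a linear combination of the $(\dim\Pi_n)^2$ products $\phi_k\phi_\ell$ with $\lambda_k,\lambda_\ell<n$, and the coefficients are bounded by $\|\phi\|_2\|g\|_2$.
By \eqref{christoffel},
$$
\dim\Pi_n=\int_\XX s_n^2d\mu^*\le cn^q\mu^*(\mathbb{K}_n)+cn^{q/2}\int_{\XX\setminus\mathbb{K}_n}s_nd\mu^*,
$$
which has polynomial growth by essential compactness and the ball measure condition.
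The product assumption now shows that $E_{A^*n}(\phi_0;\sigma_n(\phi)\sigma_n(g))$ is fast decreasing.
With \eqref{productapprox}, this gives $E_{A^*n}(\phi_0;\phi g)=O(n^{-\gamma})$.
As $E_n$ is non-increasing in $n$, we conclude that $\phi g\in W_{\gamma,\infty,\phi_0}$.
\end{Proof}

\section{Proofs of the results in Section~\ref{sec:main}}\label{sec:proofs}

All three theorems rest on one estimate.

\begin{theorem}\label{theo:basic}
Let $R$ be a regularity bound for $\nu^*$, $S>0$, and $0<t\le1$. Then
\begin{equation}\label{basic}
\Prob_\tau\Big(\|\mathcal{G}_n(Y;\mathcal{F})-\sigma_n(f_0f)\|_\infty\ge2A^2Rt+cn^{-S}\Big)
\le2\Big(1+\frac{(2n)^q}{R}\Big)\exp\Big(-\frac{|Y|Rt^2}{n^q}\Big).
\end{equation}
\end{theorem}

\begin{Proof}
By Proposition~\ref{prop:eignet}, replacing $\mathbb{G}_n$ with $\Phi_n$ changes $\mathcal{G}_n(Y;\mathcal{F})$ by at most $cn^{-S}$. Now apply Proposition~\ref{prop:deviation}.
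\end{Proof}

\begin{rem}
Let $L=\log(2(R+(2n)^q)/\delta)$ and $|Y|\ge n^qL/R$.
Taking $t^2=n^qL/(R|Y|)$ in \eqref{basic} bounds the deviation by $2A^2\sqrt{n^qRL/|Y|}+cn^{-S}$, outside an event of probability at most $\delta/R$.
This is the form of the estimate in \cite[Theorem~8.3]{massive}.
The term $cn^{-S}$ is not displayed there, but it cannot be omitted: let $|Y|\to\infty$ in Example~\ref{ex:circle}, with $\mathcal{F}\equiv f_0\equiv1$, and use \eqref{aliasing}.
\end{rem}

\begin{cor}\label{cor:rate}
Let $a,\beta,R_0>0$, and let $R\ge R_0$ be a regularity bound for $\nu^*$.
If $|Y|\ge aR^{-1}n^{q+2\beta}\log(n/\delta)$, then
$$
\Prob_\tau\big(\|\mathcal{G}_n(Y;\mathcal{F})-\sigma_n(f_0f)\|_\infty\ge c(a,R_0)Rn^{-\beta}\big)\le\delta.
$$
\end{cor}

\begin{Proof}
Take $S=\beta$ and $t=\sqrt{(q+1)/a}\,n^{-\beta}$.
The threshold in \eqref{basic} is then at most $c(a,R_0)Rn^{-\beta}$, and the right hand side is at most $2(1+(2n)^q/R_0)(\delta/n)^{q+1}$.
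For $n\ge n_0(a,\beta,R_0)$, the latter is at most $\delta$ and $t\le1$, so Theorem~\ref{theo:basic} gives the claim.
For any fixed $n_0$, \eqref{Abounds} and Proposition~\ref{prop:eignet} show that every sample satisfies
\begin{equation}\label{trivial}
\|\mathcal{G}_n(Y;\mathcal{F})-\sigma_n(f_0f)\|_\infty\le cn^q<\big(cn_0^{q+\beta}/R_0\big)Rn^{-\beta},\qquad 1\le n<n_0.
\end{equation}
\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{theo:main}.}
The number $R=\kappa\|\psi\|_\infty/\mathfrak{m}$ is a regularity bound for $\nu^*$.
Since $\mathfrak{m}\le\kappa(3r)^q\|\psi\|_\infty$, we have $R\ge(3r)^{-q}$.
Hence Corollary~\ref{cor:rate} applies with $\beta=\gamma$, with $3^{-q}a$ in place of $a$, and with $R_0=(3r_1)^{-q}$ for any $r_1\ge r$.
Multiplying its estimate by $\mathfrak{m}$, we find that with probability at least $1-\delta$,
$$
\|\mathfrak{m}\,\mathcal{G}_n(Y;\mathcal{F})-\sigma_n(\psi f)\|_\infty<c(a,r_1)\|\psi\|_\infty n^{-\gamma}.
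$$
By \eqref{bias}, $\|\sigma_n(\psi f)-\psi f\|_\infty\le cn^{-\gamma}\|\psi f\|_{W_{\gamma,\infty}}$.
Since $\psi f=f$ on $\BB(x_0,r)$, the theorem follows. \qed

\medskip
\noindent\textsc{Proof of Theorem~\ref{theo:density}.}
Apply Corollary~\ref{cor:rate} with $\mathcal{F}\equiv1$, $\beta=\gamma$, $R=R_0=\kappa\|f_0\|_\infty$, and $a\kappa\|f_0\|_\infty^2$ in place of $a$.
Then apply \eqref{bias} to $f_0$. \qed

\medskip
\noindent\textsc{Proof of Theorem~\ref{theo:smoothness}.}
Let $g=f_0f$, which is bounded and integrable.
For large $j$, apply Corollary~\ref{cor:rate} to $Y_j$ with $n\in\{2^{j-1},2^j\}$, $\beta=S$, $\delta=2^{-j}$, $R=R_0=\kappa\|f_0\|_\infty$, and $aR/2$ in place of $a$.
This is allowed because $\log(n/\delta)\le2j$.
The exceptional probabilities are summable, so by the Borel--Cantelli lemma, with probability $1$,
$$
\max_{n\in\{2^{j-1},2^j\}}\|\mathcal{G}_n(Y_j;\mathcal{F})-\sigma_n(g)\|_\infty=O(2^{-jS}).
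$$
On this event, \eqref{criterion} and \eqref{detcriterion} are equivalent for every ball $\BB$ and every $\gamma\le S$.
Both parts now follow from Theorem~\ref{theo:local}. \qed

\begin{thebibliography}{99}

\bibitem{benzi}
M.~Benzi and G.~H. Golub.
Bounds for the entries of matrix functions with applications to preconditioning.
{\em BIT}, 39:417--438, 1999.

\bibitem{cgkpp}
G.~Cleanthous, A.~G. Georgiadis, G.~Kerkyacharian, P.~Petrushev, and D.~Picard.
Kernel and wavelet density estimators on manifolds and more general metric spaces.
arXiv:1805.04682.

\bibitem{ckp}
T.~Coulhon, G.~Kerkyacharian, and P.~Petrushev.
Heat kernel generated frames in the setting of Dirichlet spaces.
{\em J. Fourier Anal. Appl.}, 18:995--1066, 2012. arXiv:1206.0463.

\bibitem{dms}
S.~Demko, W.~F. Moss, and P.~W. Smith.
Decay rates for inverses of band matrices.
{\em Math. Comp.}, 43:491--499, 1984.

\bibitem{dixmier}
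J.~Dixmier.
Op\'erateurs de rang fini dans les repr\'esentations unitaires.
{\em Publ. Math. IH\'ES}, 6:13--25, 1960.

\bibitem{hebisch}
W.~Hebisch.
A multiplier theorem for Schr\"odinger operators.
{\em Colloq. Math.}, 60/61:659--664, 1990.

\bibitem{hulanicki}
A.~Hulanicki.
A functional calculus for Rockland operators on nilpotent Lie groups.
{\em Studia Math.}, 78:253--266, 1984.

\bibitem{knp}
G.~Kerkyacharian, R.~Nickl, and D.~Picard.
Concentration inequalities and confidence bands for needlet density estimators on compact homogeneous manifolds.
{\em Probab. Theory Related Fields}, 153:363--404, 2012. arXiv:1102.2450.

\bibitem{kp}
G.~Kerkyacharian and P.~Petrushev.
Heat kernel based decomposition of spaces of distributions in the framework of Dirichlet spaces.
{\em Trans. Amer. Math. Soc.}, 367:121--189, 2015. arXiv:1210.6237.

\bibitem{mauropap}
M.~Maggioni and H.~N. Mhaskar.
Diffusion polynomial frames on metric measure spaces.
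{\em Appl. Comput. Harmon. Anal.}, 24:329--353, 2008.

\bibitem{eignet}
H.~N. Mhaskar.
Eignets for function approximation on manifolds.
{\em Appl. Comput. Harmon. Anal.}, 29:63--87, 2010.

\bibitem{tauberian}
H.~N. Mhaskar.
A unified framework for harmonic analysis of functions on directed graphs and changing data.
{\em Appl. Comput. Harmon. Anal.}, 44:611--644, 2018. arXiv:1604.06835.

\bibitem{massive}
H.~N. Mhaskar.
Kernel based analysis of massive data.
arXiv:2003.13226, 2020.

\bibitem{odowd}
H.~N. Mhaskar and R.~O'Dowd.
Learning on manifolds without manifold learning.
arXiv:2402.12687.

\bibitem{salem}
R.~Salem and A.~Zygmund.
Some properties of trigonometric series whose terms have random signs.
{\em Acta Math.}, 91:245--301, 1954.

\end{thebibliography}

\end{document}
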